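# A Short Convergence Proof for Online Fitted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gordon (1995a) showed that Q-learning with an averaging function approximator converges with probability 1 under a fixed exploration policy. I give a short, self-contained proof. It applies to a finite discounted MDP in which the policy has fixed limiting frequencies, with updates made on every step or in batches. The learning rates must satisfy the usual summability conditions and must not rise abruptly; summability alone is not enough. The idea is to shift the error by the tail of a convergent series, after which no noise is left.

## 1 INTRODUCTION

Background on averagers can be found in (Gordon, 1995b). The algorithm and the theorem we study are those of (Gordon, 1995a), but we use no result from either paper.

Suppose that an agent follows a fixed policy in a finite discounted MDP and stores its Q function as a short vector $\theta$ of feature values. After each transition it moves one feature toward a backed-up value. Gordon's theorem says that, for suitable learning rates, $\theta$ converges to the fixed point of a fitted backup operator. The difficulty is that successive transitions are dependent, so the expected update, given the past, is not the one this operator prescribes.

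Gordon's argument, like that of (Singh *et al.*, 1995), collects updates over long blocks. He bounds the bias of a block, modifies one theorem of (Jaakkola *et al.*, 1994) to get convergence to a small region, and adapts another to show that the block length does not matter.

We will need none of these steps. Each sampled backup is already a contraction, so the only noise that matters is the noise of the backup at the fixed point. The next section removes this noise with one change of variable. It takes for granted only the contraction mapping theorem, elementary facts about finite Markov chains, and the convergence of $L^2$-bounded martingales.

## 2 CONVERGENCE OF THE FEATURE VALUES

We will state the theorem, reduce it to a condition on the noise, and then check that condition, first offline and then online. Batches come last.

Let the discount be $0\le\gamma<1$. Action $a$ in state $x$ produces a cost and a next state whose joint distribution depends only on $(x,a)$. The cost has mean $c_{xa}$ and finite variance, and the next state is $y$ with probability $p_{xay}$.

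There are finitely many features. The decoder has nonnegative weights $p^d_{xaf}$ which sum to 1 over $f$, and the encoder has nonnegative weights $p^e_{fxa}$ which sum to 1 over $(x,a)$. Write $\|\cdot\|$ for the max norm, $u^+$ for the componentwise positive part of $u$, and

$$V(y,\theta)=\min_b\sum_g p^d_{ybg}\,\theta_g .$$

If every component of $\theta$ rises by at most some amount, then so does every average of the components, and so does a minimum of such averages. Hence

$$V(y,\theta)-V(y,\theta')\le\|(\theta-\theta')^+\|. \tag{1}$$

It follows that the right side of

$$\tilde\theta_f=\sum_{x,a}p^e_{fxa}\Big(c_{xa}+\gamma\sum_y p_{xay}V(y,\tilde\theta)\Big) \tag{2}$$

is a $\gamma$-contraction in $\tilde\theta$, so (2) has a unique solution. Decoding it gives the fixed point of the fitted backup operator.

On step $t$ the learner has a feature $f_t$ and a transition from $x_t$ under $a_t$, with cost $c_t$, to $y_t$. Starting from any vector, it sets

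$$\theta_{t+1,f}=\theta_{tf}+\alpha_{tf}\big(c_t+\gamma V(y_t,\theta_t)-\theta_{tf}\big), \tag{3}$$

where $\alpha_{tf}\ge0$ vanishes unless $f=f_t$. We assume throughout that, with probability 1, every feature has

$$\sum_t\alpha_{tf}=\infty,\qquad\sum_t\alpha_{tf}^2<\infty. \tag{4}$$

In the *offline* algorithm, $f_t$ and its rate are chosen first, and then $(x_t,a_t)$ is drawn from $p^e_{f_t}$. Gordon's second offline algorithm draws the pair before the feature; by Bayes' rule it is the same procedure with a different encoder.

In the *online* algorithm, $x_{t+1}=y_t$, the action comes from a fixed policy $\pi$, and $f_t$ is drawn with probability $p'_{f_tx_ta_t}$. As in Gordon's paper, the pairs $(x,a)$ have nonrandom limiting frequencies and each feature has positive frequency. The encoder is $p^{e,\pi}_{fxa}$, the limiting frequency of $(x,a)$ among the steps that draw $f$. The chain may be periodic and may have transient states. The rate may depend on the whole history up to and including $(x_t,a_t,f_t)$.

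For the online algorithm Gordon asks for "appropriate" rates without defining them, and section 3 shows that (4) is not sufficient. We will use the following condition. If $\eta_1,\eta_2,\dots$ are the rates on the successive steps that draw a given feature, then with probability 1

$$\eta_j-\eta_{j-1}\le\delta_j\eta_j+\beta_j\quad\text{for some }\delta_j\to0\text{ and some summable }\beta_j\ge0. \tag{5}$$

This holds for all nonincreasing rates, whether they depend on time or on visit counts. It also holds whenever $\eta_j/\eta_{j-1}\to1$ or $\sum_j|\eta_j-\eta_{j-1}|<\infty$.

**Theorem.** *Under (4), the offline algorithm converges with probability 1 to $\tilde\theta$. Under (4) and (5), the online algorithm converges with probability 1 to the $\tilde\theta$ defined by the encoder $p^{e,\pi}$. The limit is the same if, for any fixed $N$, the increments in (3) are accumulated for $N$ steps with $\theta$ held fixed and then applied together.*

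**The shift.** Define the error and the noise at the fixed point by

$$\Delta_t=\theta_t-\tilde\theta,\qquad w_t=c_t+\gamma V(y_t,\tilde\theta)-\tilde\theta_{f_t}.$$

Then (3) reads

$$\Delta_{t+1,f}=(1-\alpha_{tf})\Delta_{tf}+\alpha_{tf}\big(w_t+\gamma[V(y_t,\theta_t)-V(y_t,\tilde\theta)]\big). \tag{6}$$

We claim that $\Delta_t\to0$ on every sample path which satisfies (4) and the following condition.

> (C) For each feature $f$, each $\epsilon>0$ and each sign, there is a convergent series $\sum_t d_{tf}$ such that $\alpha_{tf}(\pm w_t-\epsilon)\le d_{tf}$ for all large $t$.

Fix $\epsilon$ and take the plus sign. By (1), (6) and (C), for large $t$,

$$\Delta_{t+1,f}\le(1-\alpha_{tf})\Delta_{tf}+\alpha_{tf}\big(\gamma\|\Delta_t^+\|+\epsilon\big)+d_{tf}. \tag{7}$$

Let $r_{tf}=\sum_{s\ge t}d_{sf}$, which tends to 0, and put

$$K=\frac{3\epsilon}{1-\gamma},\qquad v_{tf}=\Delta_{tf}+r_{tf}-K,\qquad B_t=\|v_t^+\|.$$

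For large $t$ we have $\alpha_{tf}\le1$ and $\|r_t\|\le\epsilon$, so that $\|\Delta_t^+\|\le B_t+K+\epsilon$. Adding $r_{t+1,f}-K$ to both sides of (7) gives

$$\begin{aligned}
v_{t+1,f}&\le(1-\alpha_{tf})v_{tf}+\alpha_{tf}\big(\gamma\|\Delta_t^+\|+\epsilon+r_{tf}-K\big)\\
&\le(1-\alpha_{tf})v_{tf}+\alpha_{tf}\,\gamma B_t .
\end{aligned}$$

The noise is gone. The last line is at most $B_t$, so $B_t$ is eventually nonincreasing and has a finite limit $B\ge0$. For large $s$ and all $t\ge s$, therefore,

$$v_{t+1,f}-\gamma B_s\le(1-\alpha_{tf})(v_{tf}-\gamma B_s).$$

Since $\sum_t\alpha_{tf}=\infty$, we get $\limsup_t v_{tf}\le\gamma B_s$ for every $f$, and so $B\le\gamma B_s$. Letting $s\to\infty$ shows that $B=0$. Thus $\limsup_t\Delta_{tf}\le K$, which is as small as we please. The same argument applies to $-\Delta_t$ and $-w_t$, and the claim follows.

**Offline noise.** To check (C) we use one standard fact. Let $\mathcal G_j$ be a filtration. Let $m_j$ be $\mathcal G_{j+1}$-measurable, with mean zero and uniformly bounded variance given $\mathcal G_j$. If $\eta_j$ is $\mathcal G_j$-measurable and $\sum_j\eta_j^2<\infty$ with probability 1, then $\sum_j\eta_jm_j$ converges with probability 1. (Stopped just before $\sum\eta_j^2$ exceeds a constant, the partial sums form an $L^2$-bounded martingale; see Williams, 1991, chapter 12.)

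Offline, (2) says that $w_t$ has mean zero given the past, $f_t$ and the rate. So $\sum_t\alpha_{tf}w_t$ converges, and (C) holds with $d_{tf}=\pm\alpha_{tf}w_t$.

**Online noise.** Fix $f$, keep only the steps that draw $f$, and number them by $j$. (On the other steps we take $d_{tf}=0$.) Let $z_j$ be the state-action pair on the $j$th such step, and let $\mathcal G_j$ be the history just before its cost and next state are seen.

By the strong Markov property, $z_j$ is a finite Markov chain. Let $P$ be its transition matrix on the pairs it can reach. Its limiting frequencies are the nonrandom numbers $p^{e,\pi}_{fxa}$, so it has a single recurrent class and $p^{e,\pi}_f$ is its stationary distribution. Hence the null space of $I-P$ consists of the constants, and its range consists of the functions with stationary mean zero.

Now $E(w_j\mid\mathcal G_j)=\bar w(z_j)$ for a function $\bar w$ which, by (2), has stationary mean zero. So $\bar w=h-Ph$ for some $h$, and by adding a constant we can take $h\ge0$. Write $h_j=h(z_j)$. Then $m_j=w_j+h_{j+1}-h_j$ has conditional mean zero and bounded conditional variance, and

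$$\eta_j(w_j-\epsilon)=\eta_jm_j+\big(\eta_{j-1}h_j-\eta_jh_{j+1}\big)+\big((\eta_j-\eta_{j-1})h_j-\epsilon\eta_j\big). \tag{8}$$

The first terms on the right form a convergent series by the fact above. The second terms telescope, and their series converges because $\eta_j\to0$. By (5) and $h\ge0$, the third term is at most $\|h\|\beta_j$ as soon as $|\delta_j|\,\|h\|\le\epsilon$. So, with probability 1, (C) holds for all $\epsilon$ with the plus sign. Repeating the argument for $-w_j$ gives the minus sign.

**Batches.** If $\theta$ is held fixed for $N$ steps, then (7) holds from one batch to the next, with $\alpha_{tf}$ and $d_{tf}$ replaced by their sums over the batch. The summed rates still tend to zero and have infinite total, and the regrouped series $\sum_t d_{tf}$ still converges. The argument following (7) used nothing else, so the theorem is proved. ∎

## 3 LEARNING RATES AND EARLIER PROOFS

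The remarks in this section are not needed for the theorem. The first is that (4) alone does not suffice online. Take one action, one feature, and two states which alternate and have costs 0 and 1, so that $\tilde\theta=1/(2(1-\gamma))$. Use the rate $1/t$ in the costly state and $1/t^2$ in the other. If we put $1/(1-\gamma)$ in place of $\tilde\theta$, then $w_t=c_t-1$ and $\sum_t\alpha_tw_t$ converges. The shift argument never used (2), so $\theta_t$ converges to $1/(1-\gamma)$, which is twice $\tilde\theta$.

On the other hand, the reduction to (C) loses nothing. If the every-step algorithm converges to $\tilde\theta$ on some path, then (6) gives

$$\alpha_{tf}w_t=\Delta_{t+1,f}-\Delta_{tf}+\alpha_{tf}\,o(1),$$

so (C) holds with $d_{tf}=\pm(\Delta_{t+1,f}-\Delta_{tf})$. Under (4), then, rates are appropriate for this algorithm exactly when they deliver (C).

Regularity may also be measured in real time. Suppose that $\alpha_{tf}=\eta_tI_t$, where $I_t$ indicates $f_t=f$ and $\eta_t\ge0$ is a nonanticipating, square-summable schedule satisfying (5) in the index $t$. Let $\rho>0$ be the frequency of $f$. Apply (8) to the chain $z_t=(x_t,a_t,f_t)$, with $\epsilon\rho$ in place of $\epsilon$ and with the noise $I_t(\pm w_t-\epsilon)+\epsilon\rho$, whose stationary mean is zero. The left side of (8) becomes $\alpha_{tf}(\pm w_t-\epsilon)$, and (C) follows.

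If this schedule is deterministic and the chain is aperiodic, we can drop (5) by a device of (McLeish, 1975). Let $\bar w(z_t)$ now be the conditional mean of $I_tw_t$, and put $H_t=\sum_{i\ge0}\eta_{t+i}(P^i\bar w)(z_t)$. Since $P^i\bar w$ decays geometrically, $|H_t|$ is bounded by a deterministic square-summable sequence. So the terms $\alpha_{tf}w_t+H_{t+1}-H_t$ are martingale differences with summable variances, and $\sum_t\alpha_{tf}w_t$ converges.

The ingredients of our proof are known:

- Measuring the noise only at the fixed point is the idea of the comparison theorem in (Szepesvári and Littman, 1999); see also (Wainwright, 2019).
- Solving $\bar w=h-Ph$ and summing by parts is the Poisson equation method (Benveniste *et al.*, 1990).
- Absorbing a tail sum into the iterate is the perturbed state method (Kushner and Yin, 2003), and (C) is a one-sided relative of the noise conditions in (Wang *et al.*, 1996).
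- The noise-free step is a form of the asynchronous contraction argument (Bertsekas and Tsitsiklis, 1989). One-sided bounds on each coordinate's own clock appear in (Peng, 2026).

What we add is their arrangement into a single shift, which gives boundedness, convergence and batching together. Other work proves things that we do not, including convergence in continuous spaces (Szepesvári and Smart, 2004) and rates of convergence (Liu *et al.*, 2026; Wang, 2026).

The simplest earlier proof we know of a result of this kind is that of theorem 2.1 in (Kara and Yüksel, 2023), which treats tabular updates from ergodic data with the single rate $\eta_j=1/(j+1)$. It splits the error into three auxiliary recursions, shows that one of them vanishes, and controls the other two by a case analysis and an induction over shrinking bounds. The shift replaces the splitting, the cases and the induction. For their rate we do not even need (8), which is the price of general rates. The averages $W_j=(w_1+\dots+w_j)/(j+1)$ tend to zero by the ergodic theorem and satisfy $\eta_jw_j=W_j-W_{j-1}+\eta_jW_{j-1}$, which gives (C) at once.
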